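# Can Grounded Chain-of-Thought Solve an Undersampled Shell Game?

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu and Lee (2026) prove that tracking $k\ge5$ identical objects is $\mathbf{NC}^1$-complete, and they solve the shell game by having a model write out the target's trajectory. Their analysis assumes that objects move little between frames, and they suggest physical priors for videos where this fails. We study the simplest such prior, bounded acceleration, on fixed-resolution videos whose trajectories it determines uniquely with a constant margin. Tracking is then $\mathbf{NC}^1$-complete for **two** objects in their $L_1$ metric, and for **three** objects in any norm. The trajectory method also breaks down. Assuming $\mathbf{NC}^1\not\subseteq\mathbf{TC}^0$, we construct random two-cup $L_1$ videos on which a fixed-depth model, reading the whole video, cannot state the target's position in any later frame of its choice with probability $1/2+\varepsilon$. A chain of thought made of such statements is therefore false about half the time or more, whatever its length and order. An unrestricted chain of linear length answers every instance correctly. The constructions use large constants and a small margin, and we give conditions under which two cups are easy again.

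## 1 Introduction

In the shell game, a viewer follows one of several identical cups through a shuffle. Liu and Lee (2026) found that the vision-language models they tested were near chance on this task. They proved that its decision version is $\mathbf{NC}^1$-complete for $k\ge5$ objects. They also introduced Spatiotemporal Grounded Chain-of-Thought (SGCoT), in which the model lists the target's coordinates before answering, and reached 91% accuracy.

Their formulation requires the *continuity condition* $2d<\Delta$. Here $d$ bounds the displacement between frames and $\Delta$ is the least separation between objects. Under this condition their threshold is optimal: $S_k$ is solvable for $k\le4$, so the problem lies in $\mathbf{ACC}^0\subseteq\mathbf{TC}^0$ (Barrington, 1989). The condition also makes each SGCoT step a nearest-neighbour lookup.

However, the condition is easy to violate. A swap completed in two frame intervals, such as a two-second swap sampled at 1 FPS, forces $2d\ge\Delta$. For videos outside the condition, Liu and Lee suggest stronger physical priors. We ask what becomes of their two results when the prior is inertia.

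**Contributions.** We replace continuity by an acceleration bound and still require the trajectories to be unique.

- We lower the hardness threshold from five objects to two in the $L_1$ metric, which is the least possible. For every norm, three objects on a line suffice (Theorem 1).
- Assuming $\mathbf{NC}^1\not\subseteq\mathbf{TC}^0$, we separate grounded from unrestricted chain-of-thought (CoT) on two-cup $L_1$ videos. The separation holds on average, even when the model chooses which frames to describe (Theorem 2 and Corollary 1).
- We show that two cups become easy when the separation or the margin is large. If instead coordinates are given in binary, no polynomial-time method tracks two cups unless $\mathbf{NP}=\mathbf{RP}$ (Propositions 1 and 2).

## 2 Task Formulation

A video $V=(F_0,\dots,F_T)$, with $T\ge2$, is a sequence of $k$-element subsets of an $H\times W$ grid. Every object is thus visible and exactly localized in every frame. A *labeling* splits the video into $k$ *tracks*, each containing one point of each frame.

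Fix a norm on $\mathbb R^2$. A continuous-time path is *$b$-smooth* if its derivative is $b$-Lipschitz, so that its acceleration is at most $b$. A labeling is *$b$-feasible* if each track consists of the values of a $b$-smooth path at times $0,\dots,T$.

**Definition 1 (Inertial Tracking, $\mathrm{ITRACK}_k$).** Fix constants $H,W$ and $0<a<a'$. A video is *well-posed* if it has an $a$-feasible labeling and no other labeling is $a'$-feasible. The input is a well-posed video with one marked point in $F_0$ and one in $F_T$. The track of the first marked point is the *target*. The problem asks whether the target ends at the second marked point.

The margin between $a$ and $a'$ does not shrink with $T$, so hardness cannot come from ever finer numerical distinctions.

Circuit classes are non-uniform. An algorithm need only be correct on well-posed videos, and our $\mathbf{AC}^0$ reductions output only well-posed videos.

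## 3 Theoretical Analysis

**Theorem 1.** *In each of the following cases there are constants $H,W,a,a'$ for which $\mathrm{ITRACK}_k$ is $\mathbf{NC}^1$-complete under $\mathbf{AC}^0$ reductions:*

1. *$k=2$, with the $L_1$ norm;*
2. *any fixed $k\ge3$, with any norm, even if all points lie on one line.*

*In both cases, finding the target's position in frame $1$ is also $\mathbf{NC}^1$-hard.*

*Proof Sketch.* For membership, the margin lets us round velocities to finitely many values, which gives a finite automaton (Lemma 1).

For hardness, we give all objects a common oscillation that uses almost the whole acceleration budget. On a window of consecutive frames, small offsets from this motion are feasible exactly when they satisfy one linear equation (Lemma 2).

With two cups, each frame has an unknown sign that says which point is the target. One equation can force a block of signs to be a permuted copy of the previous block. For example,
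$$\sum_{j=1}^5 2^j\,(p_j-p'_{g(j)})=0$$
forces $p'_{g(j)}=p_j$ for all $j$. Five frames thus play the role of five cups. Staggering the windows on two axes composes the permutations (Lemma 4).

On a line, consecutive windows share two frames. These frames can be matched in $k!\ge6$ ways, and a window can permute the matchings arbitrarily (Lemma 5). Appendix A gives the full proof. ∎

**When two cups are easy.** Hardness needs both a low frame rate and a margin below a factor of two.

**Proposition 1.** *Let $k=2$, with any norm and any constants.*

1. *If the two points of every frame are more than $2a$ apart, then any three consecutive frames determine the true matchings between them.*
2. *If $a'\ge2a$, then $\mathrm{ITRACK}_2\in\mathbf{ACC}^0$.*

A physical acceleration bound $A$ at frame rate $f$ gives $a=A/f^2$. By part 1, each SGCoT step for two cups is a local lookup once $f>\sqrt{2A/\Delta}$, regardless of speed.

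**When two cups are intractable.** The $\mathbf{NC}^1$ upper bound relies on bounded precision.

**Proposition 2.** *Suppose the coordinates and the bounds $a,a'$ are part of the input, written in binary. If a polynomial-time algorithm solves all well-posed instances with two objects on a line, then $\mathbf{NP}=\mathbf{RP}$.*

Both propositions are proved in Appendix C.

## 4 Limits of Grounded Chain-of-Thought

Hardness at frame 1 obstructs a model that writes the trajectory in order. A model might instead start from an easier frame and work outwards. The next theorem gives videos that have no such frame.

**Theorem 2.** *Assume $\mathbf{NC}^1\not\subseteq\mathbf{TC}^0$, and let $\varepsilon>0$. There are constants $H,W,a,a',L$ and distributions $\mathcal D_N$ on well-posed two-cup $L_1$ videos, with $T=\Theta(N)$, that have the following property. For every randomized $\mathbf{TC}^0$ family reading the whole input, and for infinitely many $N$:*

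1. *the probability that it outputs a pair $(t,x)$, where $1\le t\le T$ and $x$ is the target's position in frame $t$, is less than $1/2+\varepsilon$;*
2. *the probability that it outputs the target's positions in frames $1,\dots,L-1$ is less than $\varepsilon$.*

*Proof Sketch.* We close the chain of permutations into a loop, so that the signs in the first block must be invariant under the product of the whole word. The signs in any other block are determined in the same way by a cyclic rotation of the word. Every frame is then as hard as the full word problem. Random self-reducibility turns this into average-case hardness. Appendix B gives the full proof. ∎

A *fixed-depth decoder* has a fixed vocabulary and computes each token, from the input and the earlier tokens, by a randomized $\mathbf{TC}^0$ circuit. This covers fixed-depth log-precision transformers (Merrill and Sabharwal, 2023). A *claim* states the target's position in some frame $t\ge1$. The final answer counts as a claim about frame $T$.

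**Corollary 1.** *Under the assumption of Theorem 2, run a fixed-depth decoder on $\mathcal D_N$.*

1. *If it completes its first claim within $O(\log T)$ tokens, then for infinitely many $N$ all its claims are true with probability less than $1/2+\varepsilon$.*
2. *If it lists the target's positions frame by frame, using $O(\log T)$ tokens for each, the bound improves to $\varepsilon$.*

*In contrast, some fixed-depth decoder answers every well-posed instance correctly after $O(T)$ unrestricted tokens.*

*Proof.* Fix the random bits. There are polynomially many strings of $O(\log T)$ tokens, and a circuit can test in parallel whether each agrees with the decoder at every step (Li et al., 2024). The first $O(\log T)$ tokens, and any function of them, are therefore computable in randomized $\mathbf{TC}^0$. Both parts now follow from Theorem 2. For the last statement, determinize the automaton of Lemma 1 and write its state after each frame. ∎

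A fixed transformer can carry out this automaton simulation (Merrill and Sabharwal, 2024).

**Why grounding fails and other CoTs succeed.** Under continuity, the target's position is also the state of an algorithm that tracks it. Under inertia, the algorithm of Lemma 1 keeps a set of hypotheses, and later frames decide among them. Writing down those hypotheses solves the task. Writing down even one true position requires a hard computation to have been finished already.

## 5 Related Work

**Entity Tracking.** The closest result is the five-object theorem of Liu and Lee (2026), which builds on Barrington (1989) and Merrill et al. (2024). There the non-solvable group permutes the objects. In our reductions it permutes hypotheses about the objects, which is why fewer objects suffice. Later systems improve shell-game accuracy with external trackers (Yang et al., 2026) or recurrence (Ye et al., 2026).

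**Reasoning with Intermediate States.** The random self-reduction we use is due to Kilian (1988); see also Miles and Viola (2013). He et al. (2026) use average-case hardness of group products to show that accuracy falls to chance without a chain. In their setting, a chain of true intermediate states solves the task, whereas in ours it cannot be generated. Bachmann and Nagarajan (2024) study a related difficulty in learning, where an early token of the answer requires lookahead.

**Data Association and Interpolation.** Tracking with higher-order motion models leads to multidimensional assignment problems (Collins, 2012). It is NP-hard for three frames when the number of objects grows (Alpers and Gritzmann, 2018). Our results fix the number of objects. Lerner and Parr (2001) encode subset sum in hybrid discrete-continuous inference, and Proposition 2 uses a similar idea. Custers et al. (2019) note that consistency with an acceleration bound is not a local property. The duality in Lemma 2 and the factor two in Proposition 1 come from classical work on interpolation with a small second derivative (Favard, 1940; de Boor, 1975).

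## 6 Limitations and Future Work

Our videos are adversarial. Their grids are very large, and the ratio $a'/a$, though constant, is close to one. Initial velocities are not given, and objects may overlap between frames. We make no claim that the videos of Liu and Lee's benchmark are hard for these reasons.

The two-cup construction uses the fact that an $L_1$ bound separates along two axes. Whether two cups are hard in the Euclidean norm, at constant resolution and margin, remains open. Corollary 1 does not constrain a model that reasons at length before making claims, or one that retracts false claims.

## 7 Conclusion

The five-object threshold and the sufficiency of grounded traces both depend on the continuity condition. With bounded acceleration in its place, two cups are $\mathbf{NC}^1$-complete in $L_1$ and three are in any norm. Unless $\mathbf{NC}^1\subseteq\mathbf{TC}^0$, an extension of SGCoT to all such videos must let the model write something other than true positions.

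## A Proof of Theorem 1

Write $D^2x_t=x_{t-1}-2x_t+x_{t+1}$. Every path with a Lipschitz derivative satisfies
$$D^2x_t=\int_{t-1}^{t+1}(1-|\tau-t|)\,x''(\tau)\,d\tau. \tag{1}$$
In particular, the samples of a $b$-smooth path satisfy $\|D^2x_t\|\le b$.

The *product* of a word $(g_1,\dots,g_N)$ is $g_N\cdots g_1$. We use Barrington's theorem in the following form.

**Fact B.** *Let $n\ge5$, and let $h,h'\in S_n$ have the same parity. Every language in $\mathbf{NC}^1$ has an $\mathbf{AC}^0$ map to words over $S_n$ whose product is $h'$ on yes-instances and $h$ on no-instances. The word length can be any sufficiently large polynomial in the input length.*

Barrington (1989) proves this when $h=1$ and $h'$ is a 5-cycle. In general, $h'h^{-1}$ is a product of 5-cycles, since these generate $A_n$. Concatenate the corresponding words after the letter $h$, and pad with identities.

### A.1 Membership

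**Lemma 1.** *For every norm and all constants, some regular language agrees with $\mathrm{ITRACK}_k$ on well-posed inputs. Hence $\mathrm{ITRACK}_k\in\mathbf{NC}^1$.*

*Proof.* If an $a$-smooth path has its samples in the grid, its velocity at each integer time is within $a/2$ of a difference of two grid points. Let $\eta=(a'-a)/6$, and fix a finite $\eta$-net of this bounded set of velocities.

A state of a nondeterministic automaton assigns to each object a point of the current frame, bijectively, and a velocity from the net. A transition is allowed if each object's old and new data are joined by an $a'$-smooth path of duration one. Object 1 must begin and end at the marked points. An accepting run gives an $a'$-feasible labeling, which must be the true one.

Conversely, take the true $a$-smooth paths and round their velocities at integer times to the net. On a unit interval whose endpoint velocities change by $v_0$ and $v_1$, add
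$$v_0\,\tau(1-\tau)^2-v_1\,\tau^2(1-\tau).$$
This preserves the endpoint positions and produces the rounded velocities. Its second derivative has norm at most $\eta(|6\tau-4|+|6\tau-2|)\le6\eta$. Every yes-instance therefore has an accepting run. ∎

### A.2 From acceleration bounds to linear equations

This subsection concerns motion on the real line. Fix an even $P\ge2$. *Window $i$* consists of the times $iP,\dots,(i+1)P+1$, so consecutive windows share two times.

Define signs by $e_{iP+j}=(-1)^{i+j}$ for $1\le j\le P$. They alternate, except that $e_{iP}=e_{iP+1}$. Put
$$\Lambda_i(x)=\sum_{t=iP+1}^{(i+1)P}e_t\,D^2x_t=\sum_{t=iP}^{(i+1)P+1}C_t\,x_t .$$
The coefficients $C_t$ have absolute values $1,3,4,\dots,4,3,1$. From one window to the next they change only by a common sign.

**Lemma 2.** *Let $U\ge1$ be an integer, and put $a=64P^3U^2$ and $a'=a+1/(P+1)$. There is a rational sequence $(m_t)_{t\in\mathbb Z}$ with $m_{t+P}=-m_t$ such that the following hold.*

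1. *Let $w$ be defined on a union of consecutive windows, with $|w_t|\le U$ and $\Lambda_i(w)=0$ on each of them. Then $m+w$ is sampled from an $a$-smooth function.*
2. *Let $w^1,\dots,w^k$ be integer sequences on window $i$ with $\sum_o w^o=0$. If every $m+w^o$ is sampled from an $a'$-smooth function, then $\Lambda_i(w^o)=0$ for every $o$.*

*Proof.* Let $\rho=1/(16P^2U)$. For each integer $t$ not divisible by $P$, let
$$I_t=[\,t+\tfrac12-\rho,\ t+\tfrac12+\rho\,].$$
Set $m''=0$ on these intervals, and $m''=ae_t$ on the rest of $(t-\frac12,t+\frac12)$. Integrate from $m(0)=m'(0)=0$.

Since $e_{t+P}=-e_t$, the function $m(\tau+P)+m(\tau)$ is affine. Adding a suitable rational affine function to $m$ makes it zero. Put $m_t=m(t)$.

*Part 1.* Set $J_{iP}=0$, and within window $i$ define
$$J_t=2D^2w_t-J_{t-1}\qquad(iP<t\le(i+1)P).$$
Multiplying by $e_t$ and telescoping gives $e_{(i+1)P}J_{(i+1)P}=2\Lambda_i(w)=0$. The definitions in consecutive windows therefore agree. Also $|J_t|\le8PU$.

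Let $y$ agree with $w$ at the first two times, with $y''=J_t/(2\rho)$ on each $I_t$ and $y''=0$ elsewhere. By (1),
$$D^2y_t=\tfrac12(J_{t-1}+J_t)=D^2w_t,$$
so $y$ interpolates $w$. We have $|y''|\le4PU/\rho=a$, and $y''$ vanishes wherever $m''$ does not. Hence $m+y$ is $a$-smooth.

*Part 2.* Let $\varphi$ be the piecewise linear function equal to $e_t$ at $t=iP+1,\dots,(i+1)P$ and to zero at the other integers. By (1), $\Lambda_i(x)=\int\varphi x''$. Moreover $\int|\varphi|=(P+1)/2$.

Outside the intervals $I_t$ we have $\varphi m''=a|\varphi|$. The window contains $P-1$ of these intervals, and $|\varphi|$ has integral $2\rho^2$ on each. Thus
$$\Lambda_i(m)=\frac{a(P+1)}2-2a\rho^2(P-1)=\frac{a(P+1)}2-\frac{P-1}{2P}.$$
If $m+w^o$ is sampled from an $a'$-smooth function, then
$$\Lambda_i(w^o)\le\frac{a'(P+1)}2-\Lambda_i(m)=\frac12+\frac{P-1}{2P}<1 .$$
The integers $\Lambda_i(w^o)$ are therefore nonpositive. They sum to zero, so all of them vanish. ∎

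We will use the following observation about digits:
$$\text{if } E_j\in\mathbb Z,\ \ |E_j|<B\ \text{ and }\ \sum_jB^jE_j=0,\ \text{ then every }E_j=0. \tag{2}$$
Here $B$ is a positive integer. The first nonzero $E_j$ would have to be divisible by $B$, which is impossible.

**Lemma 3.** *Consider a finite system of homogeneous integer linear equations in signs $s_t\in\{\pm1\}$, indexed by window $i$. There are integers $u_t$, nonzero exactly for the variables that occur, such that the system holds if and only if $\Lambda_i((s_tu_t)_t)=0$.*

*Proof.* Write the equations as $E_j(s)=0$. Let $B$ exceed the sum of the absolute coefficients of each equation, and expand $\sum_jB^jE_j(s)=\sum_tc_ts_t$. By (2), this vanishes exactly when the system holds. By (2) again, $c_t\ne0$ exactly when $s_t$ occurs. Take $u_t=12c_t/C_t$. ∎

### A.3 Two cups

Fix an odd $n\ge5$. Let $\mathcal C\subset S_n$ be the conjugacy class of permutations with two cycles, of lengths $(n+1)/2$ and $(n-1)/2$. For $h\in\mathcal C$, let $q(h)\in\{\pm1\}^n$ be $+1$ on the longer cycle and $-1$ on the shorter one.

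Permutations act on vectors by $(gp)_{g(j)}=p_j$, so $g\,q(h)=q(ghg^{-1})$. For a word $(g_1,\dots,g_N)$ and $0\le i\le N$, put
$$h_i=g_i\cdots g_1\,g_N\cdots g_{i+1}.$$
This is the product of a cyclic rotation of the word, and $h_0$ is the product of the word itself.

**Lemma 4.** *Let $L=2n+2$. There are constants $H,W,a,a'$ and an $\mathbf{AC}^0$ map from words of length $N\ge2$ over $S_n$ to two-cup videos with $T=(N+1)L+1$. The map specifies the frames as $F_t=\{\mu_t+u_t,\mu_t-u_t\}$.*

*If $h_0\in\mathcal C$, the video is well-posed in $L_1$. Its track $\mu_t+s_tu_t$ with $s_0=1$ satisfies*
$$s_t=q(h_{i(t)})_{j(t)}\qquad(1\le t\le T),$$
*where the indices $i(t),j(t)$ do not depend on the word. Moreover $s_1=s_T=q(h_0)_1$, and $n$ fixed frames among $1,\dots,L-1$ carry the coordinates of $q(h_0)$.*

*Proof.* **The equations.** For $0\le i\le N$, block $i$ consists of frames $iL,\dots,(i+1)L-1$. Its first two frames are its *header*. Write the signs of its other $2n$ frames as two vectors $p_i,q_i\in\{\pm1\}^n$. Frames $T-1$ and $T$ form a final header.

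For $1\le i\le N$, let $\mathcal E_i$ be the system
$$p_i=g_ip_{i-1},\qquad q_i=q_{i-1},\qquad s_{iL}=s_{iL+1}=q_{i,1}.$$
Add to $\mathcal E_1$ the equations
$$p_0=q_0,\qquad s_1=q_{0,1},\qquad \sum_jq_{0,j}=s_0 .$$
Add to $\mathcal E_N$ the equations
$$p_N=q_N,\qquad s_{T-1}=s_T=q_{N,1}.$$
Let $\mathcal E_0$ and $\mathcal E_{N+1}$ be empty.

With $s_0=1$, solutions correspond to vectors $q_0$ that are invariant under $h_0$ and have coordinate sum $1$. If $h_0\in\mathcal C$, the four invariant sign vectors have sums $\pm n$ and $\pm1$. The solution is therefore unique, with
$$q_i=q(h_0),\qquad p_i=g_i\cdots g_1\,q(h_0)=q(h_i).$$
These are the asserted signs.

**The video.** We first work in the $L_\infty$ norm, where a path is $b$-smooth exactly when both of its coordinates are. Take $P=2L$. The variables of $\mathcal E_i$ lie in
$$\mathcal W_i=\{(i-1)L,\dots,(i+1)L+1\}.$$
The sets $\mathcal W_i$ with $i$ odd are consecutive windows, and we assign them to the first coordinate. Those with $i$ even are consecutive windows after a time shift by $L$, and we assign them to the second coordinate. As $i$ ranges over $0,\dots,N+1$, each family covers $0,\dots,T$.

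On $\mathcal W_i$, define the assigned coordinate of $u_t$ by applying Lemma 3 to $\mathcal E_i$. The sets $\mathcal W_i$ and $\mathcal W_{i+2}$ share only the header of block $i+1$. That header occurs in neither system, so both definitions give it offset zero. Every frame occurs in some system, so $u_t\ne0$.

Only finitely many systems arise up to translation, so a single $U$ bounds all offsets. Apply Lemma 2 and put $\mu_t=(m_t,m_{t-L})$.

A labeling corresponds to a sign sequence with $s_0=1$, and its tracks are $\mu_t\pm s_tu_t$. If it is $a'$-feasible, then Lemmas 2(2) and 3 show that it satisfies $\mathcal E_1,\dots,\mathcal E_N$. If it satisfies these systems, then Lemma 2(1), applied to each coordinate of each track, shows that it is $a$-feasible. The video is therefore well-posed.

Finally, apply the isometry $(X,Y)\mapsto(\frac{X+Y}2,\frac{X-Y}2)$ from $L_\infty$ to $L_1$. All points lie in a fixed finite set of rational points, since $m$ is periodic. Scaling and translating places them in a fixed grid, with $a$ and $a'$ scaled accordingly. Each frame depends on at most two letters of the word, so the map is in $\mathbf{AC}^0$. ∎

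### A.4 Three or more cups on a line

Fix $k\ge3$, and let $G=S_k$ act on $\mathcal V=\{v\in\mathbb Q^k:\sum_jv_j=0\}$ by permuting coordinates. This is the standard representation. Its operators are orthogonal, average to zero, and span $\mathrm{End}(\mathcal V)$.

Frame $t$ will show the points $m_t+(u_t)_j$ for $j=1,\dots,k$, where $u_t\in\mathcal V$ has distinct entries. A labeling is a sequence $\lambda_t\in G$ with $\lambda_0=1$, in which object $o$ has offset $(\lambda_tu_t)_o$. For integer offsets bounded by $U$, Lemma 2 shows that $a$-feasibility and $a'$-feasibility are both equivalent to
$$\sum_tC_t\,\lambda_tu_t=0\quad\text{on every window.} \tag{3}$$

Take $P=2(k!)^{k!}+2$, $B=6k$ and $v=(1-k,3-k,\dots,k-1)$. Set
$$(u_{iP},u_{iP+1})=\begin{cases}(v,\,Bv)&i\text{ even},\\(B^2v,\,B^3v)&i\text{ odd}.\end{cases}$$
Call the first two and last two frames of a window its *boundary* frames, and the others its *inner* frames. For boundary labels $\mathbf b\in G^4$, let $z(\mathbf b)$ be their contribution to (3). Then $z(\sigma\mathbf b)=\sigma z(\mathbf b)$ for $\sigma\in G$. The map $z$ is injective by (2), since $3(2k-2)<B$.

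**Lemma 5.** *Let $R\subseteq G^4$ be a nonempty union of at most $k!$ orbits under left multiplication by $G$. In any window, one can choose inner offsets in $\mathcal V$, each with distinct entries, with the following property. Given boundary labels $\mathbf b$, equation (3) has exactly one solution in the inner labels if $\mathbf b\in R$, and none otherwise.*

*Proof.* Let $Q$ be a set of orbit representatives for $R$. Assign a function $f_t:Q\to G$ to each inner frame, using every such function at least twice. Write $y_t=C_tu_t$, and consider the affine space
$$\mathcal A=\Big\{y:\ \sum_tf_t(r)\,y_t=-z(r)\ \text{ for all }r\in Q\Big\}.$$

This space is nonempty because its defining linear map is onto. Indeed, suppose linear functionals $\ell_r$ on $\mathcal V$ satisfy $\sum_r\ell_rf(r)=0$ for every $f:Q\to G$. Averaging over all but one value of $f$ gives $\ell_r=0$ for each $r$.

For inner labels $\lambda$, put $\Psi_\lambda(y)=\sum_t\lambda_ty_t$. We claim that if $\Psi_\lambda$ is constant on $\mathcal A$, then there are $\sigma\in G$ and $r\in Q$ with $\lambda_t=\sigma f_t(r)$ for all $t$.

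Constancy means that $\Psi_\lambda$ factors through the defining map. Hence $\lambda_t=\sum_rM_rf_t(r)$ for some operators $M_r$ on $\mathcal V$. Each $\lambda_t$ is orthogonal and every $f$ occurs, so
$$\sum_{r,r'}M_r\,f(r)f(r')^{-1}M_{r'}^{\top}=I\qquad\text{for every }f.$$
Averaging over $f$ gives $\sum_rM_rM_r^\top=I$.

Now fix $r\ne r'$, set $f(r)=g$ and $f(r')=1$, and average over the other values. It follows that $M_rgM_{r'}^\top$ is antisymmetric for every $g\in G$. By linearity, $M_rXM_{r'}^\top$ is antisymmetric for every $X\in\mathrm{End}(\mathcal V)$.

An antisymmetric operator of rank at most one is zero. Letting $X$ range over the rank-one operators shows that $M_r=0$ or $M_{r'}=0$. So exactly one $M_r$ is nonzero. A frame with $f_t(r)=1$ shows that this $M_r$ belongs to $G$, which proves the claim.

Choose $y\in\mathcal A$ outside the following finitely many proper affine subspaces:

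- the sets $\{\Psi_\lambda=-z(\mathbf b)\}$, where $\mathbf b\in G^4$ and $\Psi_\lambda$ is not constant on $\mathcal A$;
- the sets on which two given entries of some $y_t$ coincide.

Sets of the second kind are proper because some $t'\ne t$ has $f_{t'}=f_t$. We may add any vector to $y_t$ and subtract it from $y_{t'}$ without leaving $\mathcal A$.

For this $y$, every solution of (3) has inner labels of the form $\sigma f_t(r)$. Such labels contribute $-z(\sigma r)$, so they give a solution exactly when $\mathbf b=\sigma r$. Each $\mathbf b\in R$ has exactly one representation of this form. ∎

### A.5 Completing the proof

*Proof of Theorem 1.* Membership is Lemma 1.

For case 1, take $n=5$ and choose $h,h'\in\mathcal C$ with $q(h)_1=-1$ and $q(h')_1=1$. Compose Fact B with Lemma 4, marking $\mu_0+u_0$ and $\mu_T+u_T$. Then $s_1=s_T=1$ exactly on yes-instances.

For case 2, define the following relations, where $\gamma$ is any permutation of the *set* $G$:
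$$R_\gamma=\{(\sigma,\sigma\alpha,\sigma,\sigma\gamma(\alpha)):\sigma,\alpha\in G\},\qquad R_*=\{(\sigma,\sigma,\sigma,\sigma):\sigma\in G\}.$$
Realize each of them by Lemma 5, for windows of both parities. Multiply all offsets by a common denominator, and then apply Lemma 2. In terms of $\alpha_i=\lambda_{iP}^{-1}\lambda_{iP+1}$, the relation $R_\gamma$ enforces $\alpha_{i+1}=\gamma(\alpha_i)$, and $R_*$ enforces $\alpha_i=\alpha_{i+1}=1$. All the relations keep $\lambda_{iP}=1$.

Let $\theta=(1\,2)\in G$. Since $|G|\ge6$, some 5-cycle $c$ on the set $G$ satisfies $c(1)=\theta$. Fact B gives a word $(\gamma_1,\dots,\gamma_N)$ whose product $\pi$ is $c$ on yes-instances and the identity otherwise. Concatenate windows for
$$R_{\gamma_N^{-1}},\dots,R_{\gamma_1^{-1}},\ R_*,\ R_{\gamma_1},\dots,R_{\gamma_N}.$$
Exactly one labeling satisfies (3), and it has $\lambda_1=\lambda_T=\pi(1)$. The object that starts leftmost is therefore second from the left in frames $1$ and $T$ on yes-instances. On no-instances it is leftmost in both.

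Scale and translate the points onto one row of a fixed grid, and rescale $a,a'$ according to the norm on that row. Smooth motions along the row are smooth in the plane. Conversely, the Hahn–Banach theorem gives a norm-one projection onto the row's direction, so leaving the row between frames makes no further labeling feasible. The video is thus well-posed in the given norm. Each frame depends on at most one letter, so the reduction is in $\mathbf{AC}^0$. ∎

## B Proof of Theorem 2

Choose an odd $n\ge\max(5,1/\varepsilon)$. Draw a word uniformly from those of length $N$ whose product lies in $\mathcal C$. Let $\mathcal D_N$ be the distribution of its video from Lemma 4, marked at $\mu_0+u_0$ and $\mu_T+u_T$.

The elements $h_i$ are conjugate to each other, so this distribution on words is invariant under cyclic rotation. Each $h_i$ is therefore uniform on $\mathcal C$. Given $h_i=h$, the corresponding rotated word is uniform among the words with product $h$.

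Fix a randomized $\mathbf{TC}^0$ family. Let $A_{t,\sigma}$ be the event that it outputs $(t,\mu_t+\sigma u_t)$. Let $A_q$ be the event that it outputs positions for frames $1,\dots,L-1$ that assign the value $q$ to the sign vector $q_0$. All these events can be tested in $\mathbf{TC}^0$ from the word and the random bits. Put $\eta=\varepsilon/(8T)$.

**Claim.** *For infinitely many $N$, each of these events $A$ satisfies*
$$\big|\Pr[A\mid h_i=h]-\Pr[A]\big|\le\eta\qquad\text{for all }i\text{ and all }h\in\mathcal C. \tag{4}$$

Suppose not. Then for every large $N$ there are $A$, $i$ and $h,h'\in\mathcal C$ for which the two conditional probabilities differ by more than $\eta$.

Take any language in $\mathbf{NC}^1$ and an input length $\ell$. Choose $N=\mathrm{poly}(\ell)$ large enough for Fact B to apply to every pair in $\mathcal C$. We obtain a word $w$ whose product is $h'$ or $h$ according to the answer. Following Kilian (1988), replace each letter $w_j$ by $r_jw_jr_{j-1}^{-1}$, where $r_0=r_N=1$ and the other $r_j$ are independent and uniform in $S_n$. The result is uniform among the words with the same product.

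Treat this as the $i$-th rotated word, build the video, and test $A$. Repeat the experiment $O(\ell/\eta^2)$ times in parallel, and compare the frequency of $A$ with a threshold between the two conditional probabilities. By Hoeffding's inequality, the error on each input is less than $2^{-\ell}$. Some fixed choice of the randomness is then correct on all inputs. This puts the language in $\mathbf{TC}^0$, contrary to the assumption, and proves the claim.

Now take $N$ for which (4) holds. Each coordinate of $q(h_i)$ takes either sign with probability at most $(n+1)/(2n)$. By Lemma 4, the success probability in part 1 is at most
$$\sum_{t=1}^T\sum_{\sigma=\pm1}\frac{n+1}{2n}\big(\Pr[A_{t,\sigma}]+\eta\big)\le\frac12+\frac1{2n}+2T\eta<\frac12+\varepsilon .$$

The vector $q(h_0)$ is uniform on $K=\binom{n}{(n+1)/2}\ge2n$ values. The success probability in part 2 is therefore at most
$$\sum_q\frac{\Pr[A_q]+\eta}{K}\le\frac1{2n}+\eta<\varepsilon,$$
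where the sum runs over those $K$ values. ∎

## C Proofs of Propositions 1 and 2

*Proof of Proposition 1.* For part 1, let $u_t$ be the difference between the two true tracks. By (1), $\|D^2u_t\|\le2a$. Up to a global sign, any other matching of frames $t-1,t,t+1$ negates exactly one of $u_{t-1},u_t,u_{t+1}$. This changes $D^2u_t$ by a vector of norm greater than $4a$, so the new second difference has norm greater than $2a$. Only the true matching passes this test.

For part 2, we first show that every sequence with $\|D^2x_t\|\le a$ is sampled from a $2a$-smooth path. Put $\delta_t=D^2x_t$, with $\delta_0=\delta_T=0$. Use the acceleration
$$\tfrac12(3\delta_t-\delta_{t+1})\ \text{ on }[t,t+\tfrac12],\qquad \tfrac12(3\delta_{t+1}-\delta_t)\ \text{ on }[t+\tfrac12,t+1].$$
Its norm is at most $2a$, and each half of the integral in (1) equals $\delta_t/2$. The path with this acceleration through $x_0$ and $x_1$ therefore interpolates the sequence.

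Since $a'\ge2a$, the true labeling is the only one whose tracks have all second differences at most $a$. Let $r_t\in\{0,1\}$ record whether the matching from $F_t$ to $F_{t+1}$ reverses lexicographic order. The constraint at time $t$ is a $2\times2$ Boolean matrix indexed by $(r_{t-1},r_t)$, and it is computed from three frames. Each true $r_t$ is determined by one prefix product and one suffix product of these matrices.

The monoid of such matrices has 16 elements, so all its subgroups are solvable. Products in any such monoid are computable in $\mathbf{ACC}^0$ (Barrington and Thérien, 1988). The parity of $\sum_tr_t$ then gives the answer. ∎

*Proof of Proposition 2.* By Valiant and Vazirani (1986), it suffices to find in polynomial time the satisfying assignment of any NAND circuit that has exactly one.

For bits $x,y,z$, the equation $x+y+2z-e=2$ has a solution $e\in\{0,1\}$ exactly when $z=\mathrm{NAND}(x,y)$, and that solution is unique. Write this equation for every gate, and require the output to be $1$. Replace each bit by $(1+s)/2$, clear denominators, and multiply the constant terms by a new sign $s_0$.

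Add a last variable constrained to equal a chosen input sign. Add one or two copies of $s_0$ so that the number of variables is an even number $P+2\ge4$. In the resulting homogeneous system every variable occurs, and there is exactly one solution with $s_0=1$.

Apply Lemmas 3 and 2 with a single window. The frames $\{m_t\pm u_t\}$ form a well-posed video on a line, and the target's final position reveals the chosen input bit. All numbers in the two lemmas are given by explicit formulas. They have polynomially many bits, even after denominators are cleared, and are computable in polynomial time. One call to the tracking algorithm for each input bit recovers the assignment. ∎
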